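# The Price of Finitely Many Atoms at a Node of Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Categorical planners replace each return by one of $N$ atoms before using it to choose actions. We determine what this costs at a single node with i.i.d. returns in $[0,1]$ and a known budget $n$. The cost is the worst-case factor by which the coefficient of $\log n$ in the number of visits to a suboptimal action exceeds the Burnetas–Katehakis coefficient. The worst case is over actions with gap at least $\Delta$, in instances whose best action is unique and has mean bounded away from 1.

Put $L=\log(1/\Delta)$. If the atoms may be moved before every visit, the optimal factor is

$$(1+o(1))\,h\coth h,\qquad h=\frac{L}{2(N-1)},$$

as $\Delta\to0$, uniformly in $N\ge2$. If the encodings are drawn i.i.d. without regard to the data, the optimal factor is $\Theta(1+L/\log N)$. It is $(1+o(1))L/(2\log N)$ when $N\to\infty$ and $\log N=o(L)$. A constant factor therefore takes $\Theta(\log(1/\Delta))$ moving atoms, but $\Delta^{-\Omega(1)}$ data-independent ones. The lower bounds hold for every consistent planner that sees returns only through its atoms.

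## 1 Introduction

Monte-Carlo Tree Search (MCTS) solves a bandit problem at each node. Dam, Driss and Maillard [6] proposed two ways to use the distribution of returns in that problem. CATS counts visits to a finite grid of atoms, while PATS keeps the returns as particles. Their Lemmas 5 and 6 state bounds of order $\log n$ on the number of suboptimal visits. The coefficient for PATS is $1/\mathcal K_{\inf}$, which no consistent planner can improve [3]. The coefficient for CATS depends on the grid, and the number of atoms is left as a parameter to tune.

We ask how close a categorical planner can come to the particle coefficient. We allow any encoding into $N$ atoms and any selection rule. Since CATS rescales its grid during the search, we also ask how much is gained by moving the atoms.

**Related work** The two selection rules come from Riou and Honda [17]. Honda and Takemura [12] approach $\mathcal K_{\inf}$ with finitely many empirical moments, which are computed from exact rewards. Hanna, Yang and Fragouli [10] show that a few bits per reward preserve standard sub-Gaussian regret bounds up to a constant factor. Our results show that no fixed number of bits does so for the instance-optimal coefficient.

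The closest result is due to Pensia, Jog and Loh [16], building on Bhatt et al. [2]. For testing between two known distributions, they bound the loss from $N$ symbols by one plus a logarithm divided by $N$, tightly up to constants. Our hard instance for moving atoms follows their idea of spreading information evenly over many scales. Here the alternative consists of all distributions with a larger mean, and we obtain the exact limiting curve. Lau and Scarlett [14] use adaptive queries at many scales for one-bit mean estimation. Cai and Wei [4] show that interaction helps distributed Gaussian estimation with unknown variance. An unknown scale also drives our lower bound for data-independent atoms.

Our constructions draw on unbiased logarithmic quantization [13], modulo quantization [15] and testing by betting [18]. The planner follows the estimate-then-verify pattern of Chernoff [5] and Graves and Lai [8].

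**Outline and contribution** Section 2 defines the model, Section 3 gives the constructions, and Section 4 states three results.

(i) Theorem 1 identifies the optimal coefficient with $N$ moving atoms. This is a nonparametric result of Graves–Lai type.

(ii) Theorem 2, the main result, shows that its worst-case ratio to the particle coefficient follows the curve $h\coth h$.

(iii) Theorem 3 shows that data-independent atoms are exponentially less efficient.

Section 5 treats the uniform grid. Proofs are in the appendix.

## 2 Setting

A node has $K\ge2$ actions, or arms. Arm $a$ gives i.i.d. returns with an arbitrary law $F_a$ on $[0,1]$ and mean $\mu_a$. Write $\mu_\star=\max_a\mu_a$ and $\Delta_a=\mu_\star-\mu_a$. Let $T_a(n)$ be the number of visits to $a$ when the budget is $n$. Logarithms are natural.

**Categorical planners** An *encoding* $Q$ is a Markov kernel from $[0,1]$ to a set of $N\ge2$ atoms. (The number of atoms is written $N+1$ in [6].) If the return $X$ has law $F$, the atom $S$ has law $QF$. A *design* is a random encoding $Q_\omega$ whose seed $\omega$ is revealed to the planner.

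The planner knows $n$ and sees each return only through its atom.

- An *adaptive* planner chooses the arm and the encoding in each round, using the past and its own randomness.
- An *oblivious* planner fixes one design. A fresh independent seed is drawn in each round after the arm is chosen.

A planner is *consistent* if $\mathbb E T_a(n)=o(n^\alpha)$ for every instance, every suboptimal arm $a$ and every $\alpha>0$.

**Information coefficients** For $\mathbb E_FX<\mu<1$, put

$$\mathcal K_{\inf}(F,\mu)=\inf_{\mathbb E_GX\ge\mu}\mathrm{KL}(F\|G),\qquad 
\mathcal K_N(F,\mu)=\inf_{\mathbb E_GX\ge\mu}\ \sup_Q\ \mathrm{KL}(QF\|QG),$$

where $G$ ranges over laws on $[0,1]$. By data processing, $\mathcal K_N\le\mathcal K_{\inf}$.

**The price of atoms** Fix $\eta\in(0,1/2]$. Let $0<\Delta\le1/2$ and $L=\log(1/\Delta)$. The *price* of a planner is the supremum of

$$\mathcal K_{\inf}(F_a,\mu_\star)\,\limsup_{n\to\infty}\frac{\mathbb ET_a(n)}{\log n}$$

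over instances with a unique optimal arm and $\mu_\star\le1-\eta$, and over arms with $\Delta_a\ge\Delta$. Let $\rho_{\rm ad}(N,\Delta)$ and $\rho_{\rm ob}(N,\Delta)$ be the infima of the price over consistent adaptive and oblivious planners. These planners may depend on $N$, $\Delta$ and $\eta$. Implied constants may depend on $\eta$.

## 3 Planning with Moving Atoms

### 3.1 Atom Placement

For a suitable $\lambda$, the evidence that a return $x$ gives against a mean of at least $\mu$ is the factor $W=1+\lambda(\mu-x)$. We place the cell boundaries on a randomly shifted lattice in the coordinate $s=w^{-1}(W)$, where

$$w(s)=be^s+\frac1{1+be^{-s}},\qquad 0<b\le1 .$$

This is an increasing bijection from $\mathbb R$ to $(0,\infty)$. The resulting cells are intervals of returns.

If the lattice has spacing $2h$, the midpoint of the cell containing $s$ is $s+U$, with $U$ uniform on $[-h,h]$. The next lemma assigns a payoff to each midpoint.

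**Lemma 1.** *Let $h>0$ and $\theta=\tanh(h)/h$. There is a continuous $D:\mathbb R\to(0,\infty)$ such that, for every $s$,*

$$\mathbb E D(s+U)=1+\theta\,(w(s)-1),\qquad \mathbb E\log D(s+U)\ge\theta\,(\log w(s)-b^2).$$

### 3.2 Action Selection

A *bet at level $y$* is a design together with a payoff $D(\omega,S)>0$. We require that $\log D$ be bounded, and that $\mathbb E_GD\le1$ whenever $\mathbb E_GX\ge y$. The *growth* of the bet under $F$ is $g(F)=\mathbb E_F\log D$.

A *decoder* for a design is a bounded function of $(\omega,S)$ with conditional mean $X$ given $X$. For example, an atom $S\sim\mathrm{Bernoulli}(X)$ is its own decoder.

**Algorithm 1.** The input is a design with a decoder, and a sequence of bets with levels $y_j$, payoffs $D_j$ and growths $g_j$. Put $r=\lceil\sqrt{\log n}\rceil$ and $\zeta=r^{-1/4}$. Let $J\le r^{1/8}$ be the largest integer such that $|\log D_j|\le r^{1/8}$ for all $j\le J$. Every step uses fresh samples, and play stops when the budget is spent.

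1. For each arm, average $r$ decoded returns to get $\hat\mu_a$. For each $j\le J$, average $r$ values of $\log D_j$ to get $\hat g_{a,j}$.
2. Let $\hat a$ maximize $\hat\mu_a$. For each $a\ne\hat a$, let $j_a$ maximize $\hat g_{a,j}$ among the $j\le J$ with $y_j\le\hat\mu_{\hat a}-3\zeta$. Fail if there is no such $j$.
3. Average $\lceil\log^2n\rceil$ decoded returns of $\hat a$. Fail if the average is below $\hat\mu_{\hat a}-2\zeta$.
4. Play each $a\ne\hat a$ with bet $j_a$ until the product of its payoffs reaches $n$. Fail if $\lceil\log^2n\rceil$ visits do not suffice.
5. If no step failed, play $\hat a$ to the end. Otherwise run UCB1 [1] afresh on decoded returns, rescaled to $[0,1]$.

## 4 Theoretical analysis

### 4.1 Multi-armed bandit

We first identify the best coefficient on each instance.

**Theorem 1.** *On every instance with $\mu_\star<1$, every consistent adaptive planner satisfies*

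$$\liminf_{n\to\infty}\frac{\mathbb ET_a(n)}{\log n}\ge\frac1{\mathcal K_N(F_a,\mu_\star)}$$

*for each suboptimal arm $a$. One consistent adaptive planner attains this value as a limit on all such instances with a unique optimal arm.*

Write $\Phi(h)=h\coth h$. This function is increasing, tends to 1 as $h\to0$, and is asymptotic to $h$ as $h\to\infty$.

**Theorem 2. (Price of moving atoms)** *Let $N\ge2$, $0<\varepsilon\le1/8$ and $L\ge2+3\log(1/\varepsilon)$. Then*

$$(1-5\varepsilon)\,\Phi\!\left(\frac{L-3\log(1/\varepsilon)}{2(N-1)}\right)\le\rho_{\rm ad}(N,\Delta)\le\frac1{1-2\varepsilon}\,\Phi\!\left(\frac{L+\log(12/(\varepsilon\eta)^2)}{2(N-1)}\right).$$

*In particular, as $\Delta\to0$, uniformly in $N\ge2$,*

$$\rho_{\rm ad}(N,\Delta)=\Big(1+O\Big(\frac{\log L}L\Big)\Big)\,\Phi\!\left(\frac{L}{2(N-1)}\right).$$

**Theorem 3. (Price of oblivious atoms)**

*(i) As $\Delta\to0$, uniformly in $N\ge2$, $\ \rho_{\rm ob}(N,\Delta)\ge(1-o(1))\dfrac{L}{2\log N}$.*

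*(ii) As $N\to\infty$, uniformly in $\Delta$, $\ \rho_{\rm ob}(N,\Delta)\le(1+o(1))\Big(1+\dfrac{L}{2\log N}\Big)$.*

*(iii) For all $N\ge2$ and $\Delta\le1/2$, $\ \rho_{\rm ob}(N,\Delta)=\Theta(1+L/\log N)$.*

**Remark 1.** Fix a target price $R>1$ and let $\Delta\to0$. For adaptive planners, $(1+o(1))L/(2\Phi^{-1}(R))$ atoms are necessary and sufficient. Oblivious planners need at least $\Delta^{-1/(2R)+o(1)}$ atoms.

**Remark 2.** For fixed $N$, the adaptive price is asymptotic to $L/(2(N-1))$. Since $\log N<N-1$, moving the atoms helps even when $N=2$. If $N/L\to\infty$ and $\log N=o(L)$, the choice $\varepsilon=N^{-2}$ gives $\rho_{\rm ad}=1+(1+o(1))L^2/(12N^2)$.

### 4.2 Monte-Carlo Tree Search

Two kinds of tree reduce directly to our model. In a tree of depth one with stochastic transitions, the arms are the root actions. In a tree with deterministic transitions and random terminal rewards, the arms are the leaves. Let $\widehat V_n(s_0)$ be the average of the $n$ exact returns, which is the power mean backup with $p=1$.

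**Corollary 1.** *Consider such a tree, with returns in $[0,1]$ and $V^\star(s_0)<1$. Every consistent planner whose action selection sees returns only through $N$ atoms satisfies*

$$\liminf_{n\to\infty}\frac n{\log n}\,\mathbb E\big[V^\star(s_0)-\widehat V_n(s_0)\big]\ge\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathcal K_N(F_a,\mu_\star)} .$$

*The planner of Theorem 1 attains this value when the optimal arm is unique.*

This follows from Theorem 1, because the expectation equals $n^{-1}\sum_a\Delta_a\mathbb ET_a(n)$.

Theorems 5 and 6 of [6] state the rate $O(n^{-1})$ for this expectation. For the present backup, [3] already forces the order $\log n/n$, even with exact returns. What can be improved is the coefficient, and Theorems 2 and 3 measure how far.

## 5 Example: the uniform grid

Take $N\ge3$ equally spaced atoms with spacing $d=1/(N-1)$. Round each return without bias to its two neighbours, as in [17]. For $\Delta\le d/4$, let $F=\delta_{d/2}$, $\mu=d/2+\Delta$ and $G=\delta_\mu$. Then

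$$\mathrm{KL}(QF\|QG)=-\tfrac12\log\Big(1-\frac{4\Delta^2}{d^2}\Big)\le\frac{3\Delta^2}{d^2},\qquad \mathcal K_{\inf}(F,\mu)=\log\frac{1-d/2}{1-\mu}\ge\Delta .$$

By Lemma 3 below, every consistent selection rule on this grid has price at least $1/(3(N-1)^2\Delta)$. For fixed $N$, this grows like $1/\Delta$, whereas the optimal price grows like $\log(1/\Delta)$.

## 6 Conclusion

At a stationary node, no fixed number of atoms keeps a categorical planner within a constant factor of the particle coefficient for all gaps. The best factor is asymptotically $h\coth h$, with $h=\log(1/\Delta)/(2(N-1))$. Without data-dependent placement, a constant factor requires exponentially more atoms.

## A Outline

Section B proves the supporting lemmas. Sections C, D and E prove Theorems 1, 2 and 3. Section F states the limitations.

## B Supporting Lemmas

*Proof of Lemma 1.* Put $\tau=\tanh h$. We treat the two terms of $w$ separately and then combine them.

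*First term.* The variable $T=e^U/\cosh h$ satisfies $\mathbb ET=\mathbb ET^2=\theta$. For $p\ge0$, Cauchy–Schwarz gives

$$\mathbb E\frac T{1+pT}\ge\frac{(\mathbb ET)^2}{\mathbb E[T(1+pT)]}=\frac\theta{1+p}.$$

Integrating in $p$ gives

$$\mathbb E\log(1+pT)\ge\theta\log(1+p).\tag{1}$$

*Second term.* Let $\varphi(t)=e^t/(1+e^t)^2$, and define

$$B(t)=2\tau\sum_{k\ge0}\varphi\big(t-(2k+1)h\big),\qquad C(t)=\frac1{1+e^t/\cosh h}.$$

Write $v=e^t$. The intervals $[t-(2k+2)h,\,t-2kh]$ tile $(-\infty,t]$, so

$$\mathbb EB(t+U)=\theta\int_{-\infty}^t\varphi=\frac{\theta v}{1+v}.\tag{2}$$

Since $C(t\pm h)=1/(1+(1\pm\tau)v)$, we have

$$C(t-h)-C(t+h)=\frac{2\tau v}{(1+v)^2-\tau^2v^2}\ge2\tau\varphi(t)=B(t+h)-B(t-h).$$

Telescoping from $-\infty$ gives $1-B\ge C>0$. Hence $q_\pm=1-B(t\pm h)$ satisfy $q_-q_+\ge(1+v)^{-2}$. The logarithmic mean is at least the geometric mean, so

$$\frac d{dt}\mathbb E\log(1-B(t+U))=-\frac{\log q_--\log q_+}{2h}\ge-\frac{q_--q_+}{2h\sqrt{q_-q_+}}\ge-\frac{\theta v}{1+v}.$$

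Integrating from $-\infty$ gives

$$\mathbb E\log(1-B(t+U))\ge-\theta\log(1+v).\tag{3}$$

*Combination.* Define

$$D(s)=1+\frac{be^s}{\cosh h}-B(\log b-s).$$

Put $p=be^s$ and $v=be^{-s}$. Then

$$w(s)=1+p-\frac v{1+v}=\frac{1+p+b^2}{1+v}.$$

The identity for $\mathbb ED(s+U)$ follows from $\mathbb ET=\theta$, (2) and the symmetry of $U$. For $A,B\ge0$ we have $1+A-B\ge(1+A)(1-B)$. So $D>0$, and (1) and (3) give

$$\mathbb E\log D(s+U)\ge\theta\log\frac{1+p}{1+v}\ge\theta(\log w(s)-b^2).\qquad\square$$

We use the dual formula of [11]: for $\mathbb E_FX<\mu<1$,

$$\mathcal K_{\inf}(F,\mu)=\max_{0\le\lambda\le1/(1-\mu)}\mathbb E_F\log(1+\lambda(\mu-X)).\tag{4}$$

**Lemma 2.** *A maximizer $\lambda_\star$ in (4) is positive and satisfies*

$$\mathcal K_{\inf}(F,\mu)\ge\tfrac12(1-\mu)\,\lambda_\star\,(\mu-\mathbb E_FX).$$

*Proof.* The derivative at $\lambda=0$ is positive, so $\lambda_\star>0$. Put $m=1-\mu$ and $W=1+\lambda_\star(\mu-X)$. Then $0<W\le1/m$ almost surely. The left derivative at $\lambda_\star$ is nonnegative, which gives $\mathbb E[1-1/W]\ge0$.

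For $0<u\le1/m$,

$$\log u\ge(1-m/2)(1-1/u)+(m/2)(u-1).$$

Indeed, the difference vanishes at 1. Its derivative is $(u-1)(1-m(u+1)/2)/u^2$, which has the sign of $u-1$. Set $u=W$ and take expectations. $\square$

**Lemma 3.** *Let $a$ be suboptimal, $\mu_\star<1$ and $\mathbb E_GX\ge\mu_\star$. Put $I=\sup_Q\mathrm{KL}(QF_a\|QG)$ for an adaptive planner, and $I=\mathbb E_\omega\mathrm{KL}(Q_\omega F_a\|Q_\omega G)$ for an oblivious one. If the planner is consistent, then $\liminf_n\mathbb ET_a(n)/\log n\ge1/I$.*

*Proof.* We follow [7]. First suppose $\mathbb E_GX>\mu_\star$. Let $\mathbb E'$ refer to the instance in which $G$ replaces $F_a$. By the chain rule, the divergence between the two laws of the observed history is at most $I\,\mathbb ET_a(n)$.

By data processing, this divergence is at least the Bernoulli divergence between $p=\mathbb ET_a(n)/n$ and $q=\mathbb E'T_a(n)/n$. That is at least $(1-p)\log\frac1{1-q}-\log2$. Consistency gives $p\to0$ and $1-q=o(n^{\alpha-1})$ for every $\alpha>0$, which proves the claim.

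If $\mathbb E_GX=\mu_\star$, apply this to $(1-t)G+t\delta_1$. This raises $I$ by at most $-\log(1-t)$. Let $t\downarrow0$. $\square$

For an encoding $Q$, let

$$R_Q(F)=\frac{\operatorname{Var}(\mathbb E[X\mid S])}{\operatorname{Var}X}$$

be the fraction of variance that it retains. Both lower bounds reduce to this quantity.

**Lemma 4.** *Let $F$ have mean $c$, variance $\sigma^2\ge\Delta$ and support in $[c-\varepsilon,c+\varepsilon]\subset[0,1]$, where $\varepsilon\le1/8$. There is a law $G$ with mean $c+\Delta$ such that, for every $Q$,*

$$\mathrm{KL}(QF\|QG)\le\frac{R_Q(F)}{1-4\varepsilon}\,\mathcal K_{\inf}(F,c+\Delta).$$

*Proof.* Put $Z=X-c$, $\beta=\Delta/\sigma^2\le1$ and $dG=(1+\beta Z)\,dF$. Then $G$ has mean $c+\Delta$. We use the inequality $u-\log(1+u)\le u^2/(2(1-|u|))$ for $|u|<1$. With $\bar Z=\mathbb E_F[Z\mid S]$,

$$\mathrm{KL}(QF\|QG)=\mathbb E_F[\beta\bar Z-\log(1+\beta\bar Z)]\le\frac{R_Q(F)}{1-\varepsilon}\cdot\frac{\Delta^2}{2\sigma^2}.$$

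Now take $\lambda=\beta$ in (4). Since $\Delta\le\sigma^2\le\varepsilon^2$,

$$\mathcal K_{\inf}(F,c+\Delta)\ge\beta\Delta-\frac{\beta^2(\sigma^2+\Delta^2)}{2(1-2\varepsilon)}\ge\Big(2-\frac{1+\varepsilon^2}{1-2\varepsilon}\Big)\frac{\Delta^2}{2\sigma^2}\ge(1-3\varepsilon)\frac{\Delta^2}{2\sigma^2}.$$

Combining the two bounds proves the lemma. $\square$

To turn such an $F$ into an instance, give one arm the law $\delta_{c+\Delta}$, one the law $F$, and all others the law $\delta_0$.

## C The optimal coefficient

**Lemma 5.** *Algorithm 1 is consistent. Suppose the optimal arm is unique and $\Gamma_a=\sup\{g_j(F_a):y_j<\mu_\star\}$ is positive for every suboptimal $a$. Then $\limsup_n\mathbb ET_a(n)/\log n\le1/\Gamma_a$ for each such arm.*

*Proof.* Take $n$ large, and note that $J\to\infty$. Condition on Step 1, and suppose $\hat a$ is suboptimal. There are two cases.

- If $\mu_{\hat a}<\hat\mu_{\hat a}-3\zeta$, Step 3 passes with probability at most $\exp(-\Omega(\zeta^2\log^2n))\le1/n$, by Hoeffding's inequality.
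- Otherwise, an optimal arm has mean at least the level of its bet. Its product of payoffs is a nonnegative supermartingale, so it reaches $n$ with probability at most $1/n$.

Wrong commitments therefore cost $O(1)$ visits in expectation. Steps 1–4 cost $O(\log^2n)$ visits, and UCB1 costs $O(\log n)$ expected suboptimal visits [1]. This proves consistency.

For the second claim, Step 1 costs $r(J+1)=o(\log n)$ visits per arm. Let $E$ be the event that all its estimates are within $\zeta$ of their means. Hoeffding's inequality gives

$$\mathbb P(E^c)=O\big(Je^{-r^{1/4}/2}\big)=o(\log^{-2}n).$$

So Steps 3 and 4 on $E^c$ contribute $o(1)$ expected visits.

For each suboptimal $a$, fix $j$ with $y_j<\mu_\star$ and $g_j(F_a)>0$. On $E$, the arm $\hat a$ is optimal and $j$ is eligible in Step 2. Hence $g_{j_a}(F_a)\ge g_j(F_a)-2\zeta$. By Wald's identity, the expected number of visits to $a$ in Step 4 is at most

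$$\frac{\log n+r^{1/8}}{g_j(F_a)-2\zeta}.$$

By Markov's inequality, Step 4 then fails with probability $O(1/\log n)$. On $E$, Step 3 fails with probability at most $1/n$. Thus UCB1 is called with probability $o(1)$ and contributes $o(\log n)$. Optimizing over $j$ finishes the proof. $\square$

*Proof of Theorem 1.* Lemma 3 gives the lower bound. Bernoulli encoding provides a decoder, and with Pinsker's inequality it shows that $\mathcal K_N>0$. By Lemma 5, it remains to construct one countable family of bets with

$$\sup\{g_j(F):y_j<\mu\}\ge\mathcal K_N(F,\mu)\qquad\text{whenever }\mathbb E_FX<\mu<1.$$

Consider pairs $(Q,d)$, where $Q$ is continuous and piecewise linear with rational breakpoints and values, and $d$ is a positive rational vector indexed by the atoms. There are countably many such pairs. Put

$$f_{Q,d}(G)=\mathbb E_F\log d(S)-\mathbb E_Gd(S)+1 .$$

This is bounded, affine and weakly continuous in $G$. Its supremum over $d$ is $\mathrm{KL}(QF\|QG)$. Our encodings are dense among all encodings in $L^1(F+G)$. So the supremum of $f_{Q,d}(G)$ over our pairs is $\sup_Q\mathrm{KL}(QF\|QG)$.

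Fix $\kappa<\mathcal K_N(F,\mu)$. The sets $\mathcal G_y=\{G:\mathbb E_GX\ge y\}$ are convex and compact, and they decrease to $\mathcal G_\mu$ as $y\uparrow\mu$. The open sets $\{f_{Q,d}>\kappa\}$ cover $\mathcal G_\mu$. Hence finitely many of them cover $\mathcal G_y$ for some rational $y<\mu$.

By the minimax theorem, some mixture of these finitely many functions has minimum greater than $\kappa$ on $\mathcal G_y$. We may take its weights rational. Draw $(Q,d)$ with these weights, and put $Z=\max_{G\in\mathcal G_y}\mathbb E_Gd(S)$, where the expectation includes the draw. Then $d(S)/Z$ is a bet at level $y$, with growth

$$\mathbb E_F\log d(S)-\log Z\ge\mathbb E_F\log d(S)-Z+1>\kappa .$$

The family of all bets of this form is countable and does not depend on $F$ or $\mu$. $\square$

## D The price of moving atoms

*Proof of Theorem 2.* By Theorem 1, $\rho_{\rm ad}$ is the supremum of $\mathcal K_{\inf}(F,\mu)/\mathcal K_N(F,\mu)$ over $\mu\le1-\eta$ and $\mu-\mathbb E_FX\ge\Delta$.

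**Lower bound.** Put

$$\ell=\log(\varepsilon^3/\Delta)\ge2,\qquad z_0=\sqrt{\Delta/\varepsilon},\qquad\alpha=\Delta/\ell,\qquad h=\frac{\ell}{2(N-1)}.$$

Let $Z$ have density $\alpha|z|^{-3}$ on $z_0\le|z|\le\varepsilon$, with its remaining mass at 0. The continuous part has mass at most $\alpha/z_0^2=\varepsilon/\ell\le1/2$. Also $\mathbb EZ=0$ and $\mathbb EZ^2=2\alpha\log(\varepsilon/z_0)=\Delta$. Let $F$ be the law of $1/4+Z$.

We bound $R_Q(F)$ for every $Q$. Sending $Z$ to the nearest of the conditional means $\mathbb E[Z\mid S=s]$ cannot increase the mean squared error. So it suffices to consider partitions into at most $N$ intervals. An interval $I$ contributes $\mathbb E[Z;Z\in I]^2/\mathbb P(Z\in I)$ to $\Delta R_Q(F)$.

Suppose $I$ avoids 0 and meets the support in $\pm[u,ue^{t}]$. Its contribution is

$$\frac{\alpha^2(1-e^{-t})^2/u^2}{\alpha(1-e^{-2t})/(2u^2)}=2\alpha\tanh(t/2).$$

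There are at most $N-1$ such intervals, and their values of $t$ sum to at most $\ell$. By concavity, their total contribution is at most

$$2\alpha(N-1)\tanh h=\Delta/\Phi(h).$$

Concavity also shows that $\Delta/\Phi(h)\ge2\alpha\tanh(\ell/2)>\alpha$.

The interval containing 0 has mass at least $1/2$, and its first moment is at most $\alpha/z_0$ in absolute value. It contributes at most $2\alpha^2/z_0^2\le\varepsilon\alpha$. Therefore $R_Q(F)\le(1+\varepsilon)/\Phi(h)$. With $\mu=1/4+\Delta\le1-\eta$, Lemma 4 gives

$$\frac{\mathcal K_{\inf}(F,\mu)}{\mathcal K_N(F,\mu)}\ge\frac{1-4\varepsilon}{1+\varepsilon}\,\Phi(h)\ge(1-5\varepsilon)\Phi(h).$$

**Upper bound.** Fix an admissible pair $(F,\mu)$. Write $\mathcal K=\mathcal K_{\inf}(F,\mu)$, and let $\lambda_\star\le1/\eta$ attain (4). Put

$$\lambda=(1-\varepsilon)\lambda_\star,\qquad W(x)=1+\lambda(\mu-x),\qquad b^2=\varepsilon\eta\lambda_\star\Delta/2 .$$

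On $[0,1]$ we have $W\ge\varepsilon$ and $|W-1|\le\lambda$. Concavity in $\lambda$ gives $\mathbb E_F\log W\ge(1-\varepsilon)\mathcal K$. We also have $b\le1$, and Lemma 2 gives $b^2\le\varepsilon\mathcal K$. Finally, $\lambda/b\le A$, where $A^2=2/(\varepsilon\eta^2\Delta)\ge1$.

We next bound the range of $s=w^{-1}(W(x))$.

- If $s\ge0$, then $w(s)\ge1+be^s-b$. Hence $e^s\le1+A$.
- If $s\le0$, then $w(s)\le(1+2b)/(1+be^{-s})$. Hence $e^{-s}\le(2+A)/\varepsilon$.

So $s$ lies in an interval of length

$$\ell'=\log\frac{6A^2}\varepsilon=L+\log\frac{12}{(\varepsilon\eta)^2}.$$

Put $h=\ell'/(2(N-1))$ and $\theta=1/\Phi(h)$. Draw $\omega$ uniformly from $[0,2h]$. The lattice $\omega+2h\mathbb Z$ almost surely cuts this interval into $N$ pieces. Let $Q_\omega$ report the piece containing $s$. Let the payoff $D$ be the function of Lemma 1, evaluated at the midpoint of the full lattice cell.

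For every $G$ with mean at least $\mu$, Lemma 1 gives

$$\mathbb E_GD\le1,\qquad \mathbb E_F\log D\ge\theta(\mathbb E_F\log W-b^2)\ge(1-2\varepsilon)\theta\mathcal K.$$

Apply the variational bound on the divergence for each $\omega$, and average:

$$\sup_Q\mathrm{KL}(QF\|QG)\ge\mathbb E_F\log D-\mathbb E_GD+1\ge(1-2\varepsilon)\theta\mathcal K .$$

Taking the infimum over $G$ proves the upper bound.

**Asymptotic form.** Take $\varepsilon=1/L$. Both arguments of $\Phi$ then equal $(1+O(\log L/L))\,L/(2(N-1))$. Since $\coth$ is decreasing, $\Phi(h)\le\Phi(th)\le t\,\Phi(h)$ for $t\ge1$. The estimate follows, uniformly in $N$. $\square$

## E The price of oblivious atoms

*Proof of Theorem 3(i).* Fix a design. We find a location and a scale at which it retains little variance. Extend each encoding to real inputs by first projecting them onto $[0,1]$. Put $\varepsilon=1/L$ and $v_0=\varepsilon^4$, and let $X\sim\mathcal N(1/4,v_0)$.

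Let $Y_\gamma=\sqrt\gamma X+\xi$, where $\xi$ is standard normal and independent of $(X,S)$. The I-MMSE identity [9] states that, for any input of finite variance,

$$I(X;Y_\gamma)=\frac12\int_0^\gamma\mathrm{mmse}(X\mid Y_t)\,dt.$$

For a fixed encoding $Q$, apply it both unconditionally and conditionally on $S$. This gives

$$\log N\ge I(S;Y_\gamma)=I(X;Y_\gamma)-I(X;Y_\gamma\mid S)=\frac12\int_0^\gamma\big[\mathrm{mmse}(X\mid Y_t)-\mathrm{mmse}(X\mid Y_t,S)\big]dt .$$

Given $Y_t$, the law of $X$ is $\mathcal N(C_v,v)$, where $v=1/(t+1/v_0)$ and $C_v\sim\mathcal N(1/4,v_0-v)$. The integrand is therefore $v\,\mathbb ER_Q(\mathcal N(C_v,v))$. Change variables and average over the design:

$$\int_{2\Delta}^{v_0}\mathbb E\,R_{Q_\omega}(\mathcal N(C_v,v))\,\frac{dv}v\le2\log N .$$

We have $\log(v_0/(2\Delta))=(1-o(1))L$ and $\mathbb P(|C_v-1/4|>1/8)\le64v_0$. So there are $v\in[2\Delta,v_0]$ and $c\in[1/8,3/8]$ with

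$$\mathbb E_\omega R_{Q_\omega}(\mathcal N(c,v))\le(1+o(1))\frac{2\log N}L .$$

Now let $X\sim\mathcal N(c,v)$, and let $F$ be the law of its projection onto $[c-\varepsilon,c+\varepsilon]$. Put

$$t_0=\mathbb E\big[(X-c)^2;\,|X-c|>\varepsilon\big]\le\frac{3v^2}{\varepsilon^2}\le3\varepsilon^2v.$$

The law $F$ has mean $c$. Its variance lies in $[v-t_0,v]$, so it is at least $\Delta$.

The best predictor from $S$ under $F$ takes values in $[c-\varepsilon,c+\varepsilon]$. Using it for the Gaussian input increases its mean squared error by at most $4t_0$. Hence, for every $Q$,

$$R_Q(F)\le R_Q(\mathcal N(c,v))+12/L^2 .$$

Thus $\mathbb E_\omega R_{Q_\omega}(F)\le(1+o(1))\,2\log N/L$, uniformly in $N$ and in the design. Lemmas 4 and 3, with $\mu_\star=c+\Delta\le1-\eta$, finish the proof. $\square$

*Proof of Theorem 3(ii).* Fix $\varepsilon\in(0,1)$. In this proof, $o(1)$ refers to $N\to\infty$ and depends only on $\varepsilon$ and $\eta$.

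**The design.** Put $\delta_0=\sqrt\Delta/N$ and $\Lambda=1+\log(1/\delta_0)$. Draw $\delta\in(0,1]$ with density $1/(\Lambda\max\{\delta,\delta_0\})$. Independently, draw $V$ uniformly from $[0,1]$. Report

$$S=\lfloor X/\delta+V\rfloor\bmod N .$$

**The decoder.** Let $M=\log N$. Let $k$ be the odd $N$-periodic function with $k(u)=u\,\mathbf 1\{M\le|u|\le N/M\}$ for $|u|\le N/2$. For a level $y\in(0,1-\eta]$, put $z=y-X$ and

$$\hat Z=\max\{\delta,\delta_0\}\,k\big(y/\delta-S+V-\tfrac12\big)=\max\{\delta,\delta_0\}\,k(z/\delta+U).$$

Here $U$ is uniform on $[-1/2,1/2]$ given $(X,\delta)$.

The function $f(u)=\mathbb Ek(u+U)$ is odd and bounded by $N/M$. On $[0,N/2]$, it equals $u$ between $M+\frac12$ and $N/M-\frac12$, vanishes outside $[M-\frac12,N/M+\frac12]$, and satisfies $|f(u)|\le u+\frac12$. Therefore

$$\kappa:=\int_0^\infty\frac{f(u)}{u^2}\,du=\log(N/M^2)+O(1)=(1+o(1))\log N.$$

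Since $|z|\le1$ and $f$ vanishes on $[-1,1]$,

$$\mathbb E[\hat Z\mid X]=\frac1\Lambda\int_0^1f(z/\delta)\,d\delta=\theta z,\qquad\theta=\kappa/\Lambda.$$

So $y-\hat Z/\theta$ is a decoder.

**The bets.** For $0\le\lambda\le(1-\varepsilon)/(1-y)$, put $D=1+\lambda\hat Z$. Note that $1+\lambda z\in[\varepsilon,1/\eta]$. Given $X$, we have $\hat Z=0$ except in the following cases.

1. $\delta<\delta_0$. This has probability $1/\Lambda$, and $|\hat Z|\le\sqrt\Delta/M$.
2. $\delta\ge\delta_0$ and $M\le|z/\delta+U|\le N/M$. This has probability at most $(\log N)/\Lambda=(1+o(1))\theta$, and $\hat Z=z(1+O(1/M))$.
3. $\delta_0\le\delta\le2|z|/N$. Here $|\hat Z|\le\delta N/M\le2|z|/M$. Integrating over $\delta$, this case contributes at most $2z^2/(M^2\Lambda)$ to $\mathbb E[\hat Z^2\mid X]$.

For large $N$ it follows that $D\in[\varepsilon/2,2/\eta]$. Since $\mathbb E[D\mid X]=1+\theta\lambda(y-X)$, this is a bet at level $y$.

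Let $\psi(u)=u-\log(1+u)$. For $1+u\in[\varepsilon/2,2/\eta]$, both $\psi(u)$ and $u\psi'(u)$ are comparable to $u^2$. The three cases therefore give

$$\mathbb E[\psi(\lambda\hat Z)\mid X]\le\theta\big[(1+o(1))\psi(\lambda z)+o(1)\lambda^2\Delta\big].$$

Consequently,

$$\mathbb E_F\log D\ge\theta\Big[\mathbb E_F\log(1+\lambda z)-o(1)\big(\mathbb E_F\psi(\lambda z)+\lambda^2\Delta\big)\Big].\tag{5}$$

**The price.** Run Algorithm 1 with all these bets for rational $(y,\lambda)$. They share one design, so the planner is oblivious. When $\mu_\star\le1-\eta$, every suboptimal arm has $\Gamma_a>0$: take $\mu_a<y<\mu_\star$ and $\lambda$ small.

For an arm with $\Delta_a\ge\Delta$, write $\mathcal K=\mathcal K_{\inf}(F_a,\mu_\star)$. In (5), let $y\uparrow\mu_\star$ and $\lambda\to(1-\varepsilon)\lambda_\star$. In the limit, $\mathbb E\log(1+\lambda z)\ge(1-\varepsilon)\mathcal K$, and Lemma 2 gives

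$$\mathbb E\psi(\lambda z)\le\lambda\Delta_a\le2\mathcal K/\eta,\qquad\lambda^2\Delta\le2\mathcal K/\eta^2 .$$

Thus $\Gamma_a\ge(1-\varepsilon-o(1))\theta\mathcal K$. Moreover, $1/\theta=(1+o(1))(1+L/(2\log N))$. Apply Lemma 5, and then let $\varepsilon\downarrow0$. $\square$

*Proof of Theorem 3(iii).* The lower bound follows from (i) and $\rho_{\rm ob}\ge\rho_{\rm ad}\ge1$. Part (ii) gives the upper bound for $N\ge N_0$, where $N_0$ depends only on $\eta$.

For $2\le N<N_0$, use the design with $N_0$ atoms and add a uniformly random atom $S'$ to its seed. Report only whether $S=S'$. Use the old payoff when $S=S'$, and the payoff 1 otherwise. This divides both $\mathbb ED-1$ and $\mathbb E\log D$ by $N_0$. The old decoder, multiplied by $N_0\mathbf 1\{S=S'\}$, is still a decoder. Lemma 5 gives price $O(1+L)$, as required. $\square$

## F Limitations

**Stationary nodes.** The results cover i.i.d. returns and the trees of Section 4.2. They do not cover the drifting returns seen at interior nodes of a general search tree.

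**Observation model.** Action selection must see each return only through its atom. This includes the fixed grid analysed in Lemma 5 of [6]. It excludes the additional use of an exact running maximum, as in Algorithm 1 of that paper.

**Order of limits.** The budget tends to infinity first. Our planner uses the budget and establishes attainability, but we make no claim about its performance for small budgets.

**Oblivious constant.** The leading constant of $\rho_{\rm ob}$ remains undetermined for bounded $N$, and for $\log N$ comparable to $L$. Theorem 3 gives its order in both cases.
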